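\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem*{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\zon}{\mathsf Z}

\begin{document}
\title{\Large\bf The orthogonal-unitary transitions at the hard edge\\ for matrices with independent entries}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine all limit laws of the smallest singular values of $n\times(n+a)$ complex matrices, $a$ fixed, whose entries are independent with mean zero, unit variance and uniformly bounded moments. No condition is placed on the pseudo-variances $\E X_{jk}^2$. The limit is the $\beta=2$ Bessel process if and only if an explicit function of the pseudo-variances diverges, and it is the $\beta=1$ process if and only if this function tends to zero. The other limits form a family of Pfaffian processes with infinitely many parameters, one of which is the parameter of the classical orthogonal-unitary transition. The kernels are computed, together with their extension to Brownian evolution of the matrix.
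\end{abstract}

\section{Introduction}

Let $X$ be an $n\times N$ matrix, $N=n+a$, with independent standard real ($\beta=1$) or complex ($\beta=2$) Gaussian entries. The eigenvalues of $XX^*$ then have p.d.f.\ proportional to
\begin{equation}\label{lag}
\prod_{j=1}^n\lambda_j^{\beta(a+1)/2-1}e^{-\beta\lambda_j/2}\prod_{j<k}|\lambda_k-\lambda_j|^\beta .
\end{equation}
The smallest of them are of order $1/n$, and their scaled limit is called the hard edge. The two symmetry classes are joined by the evolution
\begin{equation}\label{ou}
X(\tau)=e^{-\tau}\bigl(X+\mathsf B(e^{2\tau}-1)\bigr),
\end{equation}
where $\mathsf B$ is a matrix of independent complex Brownian motions, independent of $X$, with $\E|\mathsf B_{jk}(1)|^2=1$. At the hard edge the transition takes place for $\tau$ of order $1/n$.

Forrester, Nagao and Honner \cite{FNH} expressed the parameter dependent correlations of the orthogonal-unitary and symplectic-unitary transitions, at the hard and soft edges, as quaternion determinants. They noted that their hard edge initial condition is not the one produced by a real Gaussian $X$ in (\ref{ou}), because the value of $a$ is off by one. Katori and Tanemura \cite{KT07} allowed a general exponent in the initial weight, which covers this case; see also Kumar and Pandey \cite{KP}. These works start from an explicit eigenvalue p.d.f.

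Less is known without such a formula. For Wigner matrices, universality of the transition was proved at the soft edge by Feldheim and Sodin \cite{FS} for symmetrically distributed entries. Eisley and Zhang \cite{EZ} recently removed the symmetry assumption and also treated bulk gaps. At the hard edge, Tao and Vu \cite{TV} proved universality at the two endpoints, that is for real entries and for complex entries with $\E X_{jk}^2=0$. Che and Lopatto \cite{CL} extended universality of the endpoint laws to sparse and correlated matrices.

Here we take independent entries of mean zero, unit variance and bounded moments, keep $a$ fixed, and let the numbers $\E X_{jk}^2$ be arbitrary. We find every possible hard edge limit, and a necessary and sufficient condition for convergence to each. In particular the Gaussian orthogonal-unitary transition is universal. It is not the only transition: a single complex row or column in an otherwise real matrix already changes the limit, and each such row or column contributes a parameter of its own. The symplectic-unitary transition and the soft edge are not considered.

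The limiting kernels and the theorem are given in Section 2. In Section 3 we solve a Gaussian ensemble in which each column has its own pseudo-variance. In Section 4 the general case is reduced to this ensemble. The reduction uses the sampling and projection method of \cite{TV}; the new step is to compute the angles between the null space of most of the rows and its complex conjugate. Section 5 shows that the limits are distinct and gives examples. The dependence on $\tau$ for general entries is treated in Appendix A.

\section{Formalism}

Throughout, $a\ge0$ is a fixed integer and $N=n+a\to\infty$. The entries of $X$ are independent complex random variables, whose laws may depend on $j$, $k$ and $N$, with
\begin{equation}\label{hyp}
\E X_{jk}=0,\qquad \E|X_{jk}|^2=1,\qquad \sup_{N,j,k}\E|X_{jk}|^q<\infty\quad\text{for every }q .
\end{equation}
Let $\lambda_1\le\dots\le\lambda_n$ be the eigenvalues of $XX^*$, and put $\xi_i=4n\lambda_i$. We record the hard edge by
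\[
\Lambda(X)=(1/\xi_1,\dots,1/\xi_n,0,0,\dots)\in[0,\infty]^{\mathbb N},
\]
with the product topology. Convergence of the hard edge to a point process on $(0,\infty)$ means convergence in distribution of $\Lambda(X)$ to the decreasing sequence of its reciprocal points.

Put $\sigma_{jk}=\E X_{jk}^2$. Multiplying rows and columns of $X$ by phases does not change the eigenvalues. We choose any phases which maximize $\re\sum\sigma_{jk}$. The means
\[
\sigma_{j\bullet}=\frac1N\sum_k\sigma_{jk},\qquad \sigma_{\bullet k}=\frac1n\sum_j\sigma_{jk}
\]
then lie in $[0,1]$, since otherwise one phase could be improved. Define
\begin{align}
\cE_N&=\sum_j(1-\sigma_{j\bullet})=\frac1N\min_{|\alpha_j|=|\beta_k|=1}\sum_{j,k}\bigl(1-\re\alpha_j\beta_k\sigma_{jk}\bigr),\label{EN}\\
F_N(v)&=e^{-2v\cE_N}\prod_j\bigl(1+v(1-\sigma_{j\bullet}^2)\bigr)\prod_k\bigl(1+v(1-\sigma_{\bullet k}^2)\bigr).\label{FN}
\end{align}
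The limits will be labelled by the functions
\begin{equation}\label{F}
F(v)=e^{2t_0v}\prod_{i\ge1}(1+\mu_iv),\qquad t_0\ge0,\quad 0\le\mu_i\le1,\quad\sum_i\mu_i<\infty .
\end{equation}

For such an $F$, and for a point $\zeta=(\xi,t)$ with $\xi>0$ and $t\ge0$, write
\[
w(u)=uF(u-1),\qquad j_u^\pm(\zeta)=\tfrac12e^{\pm(u-1)t}J_a(\sqrt{u\xi}).
\]
The extended Bessel kernel is
\[
K^{\rm hard}(\zeta,\zeta')=\begin{cases}\int_0^1j_u^-(\zeta)j_u^+(\zeta')\,du,&t\le t',\\[2pt]
-\int_1^\infty j_u^-(\zeta)j_u^+(\zeta')\,du,&t>t',\end{cases}
\]
and we define
\begin{align}
S_F(\zeta,\zeta')&=K^{\rm hard}(\zeta,\zeta')+\frac12\,j_1^+(\zeta')\int_1^\infty\frac{j_u^-(\zeta)}{\sqrt{w(u)}}\,du,\label{S}\\
I_F(\zeta,\zeta')&=\frac14\int_1^\infty\!\!\int_1^\infty{\rm sgn}(u-u')\frac{j_u^-(\zeta)j_{u'}^-(\zeta')}{\sqrt{w(u)w(u')}}\,du\,du',\label{I}\\
D_F(\zeta,\zeta')&=\int_0^1w(u)\bigl(j_u^+(\zeta)\,\partial_uj_u^+(\zeta')-j_u^+(\zeta')\,\partial_uj_u^+(\zeta)\bigr)\,du .\label{D}
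\end{align}
If $F\not\equiv1$ then $w(u)\ge cu^2$ for $u\ge1$, and the integrals converge absolutely. If $F\equiv1$ we cut them off at a common upper limit and let it tend to infinity. By the large argument form of $J_a$ and the boundedness of $\int_1^Rk^{-1}\sin(kx)\,dk$, the convergence is then bounded for $\xi,\xi'$ in compact subsets of $(0,\infty)$. In both cases the kernels are locally bounded for fixed $t,t'$.

\begin{theorem}
Let $a$ be fixed, and let $X$ have independent entries satisfying (\ref{hyp}).
\begin{enumerate}
\item[(i)] Suppose $\cE_N$ is bounded and $F_N(v)\to F(v)$ for all $v>0$. Then $F$ has the form (\ref{F}). For any finite set of values $t\ge0$, the hard edges of the matrices $X(t/2n)$ converge jointly to the process with correlation functions
\begin{equation}\label{pf}
\rho_{(k)}(\zeta_1,\dots,\zeta_k)={\rm Pf}\begin{bmatrix}I_F(\zeta_i,\zeta_j)&S_F(\zeta_i,\zeta_j)\\-S_F(\zeta_j,\zeta_i)&D_F(\zeta_i,\zeta_j)\end{bmatrix}_{i,j=1}^k .
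\end{equation}
\item[(ii)] Suppose $\cE_N\to\infty$. Then the same convergence holds with $\rho_{(k)}=\det[K^{\rm hard}(\zeta_i,\zeta_j)]$.
\item[(iii)] Every $F$ of the form (\ref{F}) occurs. At $t=0$ the limits in (i) and (ii) are all different. The hard edge of $X$ converges if and only if the hypothesis of (i) or of (ii) holds.
\end{enumerate}
\end{theorem}

\subsection{The parameters of the limit}\label{par}

Suppose $\cE_N$ is bounded. Order the rows and columns so that $1-\sigma_{j\bullet}$ and $1-\sigma_{\bullet k}$ decrease. Along a subsequence,
\begin{equation}\label{sub}
\cE_N\to\cE,\qquad 1-\sigma_{j\bullet}\to\delta_j,\qquad 1-\sigma_{\bullet k}\to\delta_k'\qquad\text{for all }j,k .
\end{equation}
For fixed $m$ we then have
\begin{equation}\label{light}
0\le\frac1N\sum_{j,k>m}(1-\re\sigma_{jk})\to\cE-\sum_{i\le m}(\delta_i+\delta_i') .
\end{equation}
Also $1-\sigma_{j\bullet}\le C/j$ and $1-\sigma_{\bullet k}\le C/k$, so that
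\begin{equation}\label{tail}
\sum_{j>m}(1-\sigma_{j\bullet})^2+\sum_{k>m}(1-\sigma_{\bullet k})^2\le C/m .
\end{equation}
Expanding the logarithms of the factors with $j,k>m$ in (\ref{FN}) shows that $F_N\to F$ as in (\ref{F}). Here
\begin{equation}\label{tmu}
t_0=\cE-\sum_i(\delta_i+\delta_i'),
\end{equation}
and the $\mu_i$ are the numbers $1-(1-\delta_j)^2$ together with the numbers $1-(1-\delta_k')^2$. It therefore suffices to prove (i) under the assumption (\ref{sub}). We write
\[
\mathfrak m_1=2t_0+\sum_i\mu_i,\qquad \mathfrak m_q=\sum_i\mu_i^q\quad(q\ge2).
\]

\section{The non-circular Laguerre ensemble}

Let $Z_\kappa$ be an $r\times s$ matrix, $s=r+a$, with independent centred complex Gaussian entries such that $\E|Z_{jk}|^2=1$ and $\E Z_{jk}^2=\kappa_k\in[0,1]$. Put $\kappa={\rm diag}(\kappa_k)$ and $M=1-\kappa^2$.

\begin{prop}\label{gauss}
Suppose $\Tr M^q\to\mathfrak m_q$ for all $q\ge1$ as $r\to\infty$. Then the scaled eigenvalues of the matrices $Z_\kappa(t/2r)$ converge jointly, as point processes on $(0,\infty)$, to the process (\ref{pf}). If instead $\kappa=0$, they converge to the process with kernel $K^{\rm hard}$.
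\end{prop}

The proof occupies this section. Note that $\det(1+vM)\to F(v)$ for $|v|<1$ by expanding the logarithm, and so for all $v$ by Vitali's theorem.

\subsection{Expansion of the eigenvalue p.d.f.}

Let $\psi_m(y)=(m!/(m+a)!)^{1/2}y^{a/2}e^{-y/2}L_m^a(y)$. For a partition $\nu$ with at most $r$ parts put $\Psi_\nu=r!^{-1/2}\det[\psi_{\nu_i+r-i}(y_j)]$. These functions are an orthonormal basis of the antisymmetric functions, and $\Psi_0^2$ is the p.d.f.\ (\ref{lag}) with $\beta=2$.

If all $\kappa_k<1$, the density of $Z_\kappa$ relative to $Z_0$ is square integrable. The eigenvalue p.d.f.\ is then the $L^1$-convergent series
\begin{equation}\label{series}
\sum_\nu c_\nu\Psi_0\Psi_\nu,\qquad c_\nu=\E(\Psi_\nu/\Psi_0).
\end{equation}

To find $c_\nu$ we use the Schur polynomials $s_\nu$ and the zonal polynomials $\zon_\lambda$, normalized by $\zon_\lambda(1_r)=\prod_{(i,j)\in\lambda}(r+2j-i-1)$. Three classical identities are needed \cite[VII.3]{Mac}, \cite{HSS}, \cite[Ch.~XI]{FK}. With $O$ Haar orthogonal and $G$ a standard real Gaussian matrix,
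\begin{align}
\E\,s_\nu(AO)&=\zon_\lambda(AA^T)/\zon_\lambda(1)\ \text{ if }\nu=2\lambda,\quad\text{and }0\text{ if $\nu$ has an odd part},\label{z1}\\
\E\,\zon_\lambda(AGBG^T)&=\zon_\lambda(A)\zon_\lambda(B),\label{z2}\\
\zon_\lambda(A)/\zon_\lambda(1)&=\E\prod_c{\det}_{[\lambda_c']}(OAO^T).\label{z3}
\end{align}
In (\ref{z1}) $A$ is real and square, and in the other two $A$ and $B$ are real symmetric. The $\lambda_c'$ are the column lengths of $\lambda$, and $\det_{[k]}$ is the leading $k\times k$ minor.

\begin{lemma}\label{coef}
We have $c_\nu=0$ unless $\nu=2\lambda$, and
\[
c_{2\lambda}=\gamma_\lambda(r)\gamma_\lambda(s)\frac{\zon_\lambda(\kappa^2)}{\zon_\lambda(1_s)}\in[0,1],\qquad
\gamma_\lambda(r)=\prod_{(i,j)\in\lambda}\Bigl(1-\frac1{r+2j-i}\Bigr)^{1/2}.
\]
\end{lemma}

\begin{proof}
Put $(r)_\nu=\prod_{(i,j)\in\nu}(r+j-i)$. The ratio $\Psi_\nu/\Psi_0$ is a polynomial in the entries of $Z,\bar Z$, with part of highest degree
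\[
f=(-1)^{|\nu|}\bigl((r)_\nu(s)_\nu\bigr)^{-1/2}s_\nu(ZZ^*).
\]
For $\kappa=0$ it is orthogonal to all $U(r)\times U(s)$-invariant polynomials of lower degree. By averaging over the group, it is orthogonal to all polynomials of lower degree. It is therefore the Hermite polynomial $\exp(-\sum\partial_{jk}\bar\partial_{jk})f$.

The average of a polynomial over $Z_\kappa$ is obtained by applying $\exp\sum(\partial_{jk}\bar\partial_{jk}+\frac12\kappa_k\partial_{jk}^2+\frac12\kappa_k\bar\partial_{jk}^2)$ and evaluating at $0$. The mixed derivatives cancel. Thus $c_\nu$ is the average of $f$ with $Z,\bar Z$ replaced by $G\kappa^{1/2},G'\kappa^{1/2}$, where $G,G'$ are independent real Gaussian matrices.

The law of $G\kappa G'^T$ is invariant under right multiplication by $O(r)$. By (\ref{z1}) and two applications of (\ref{z2}), $\E s_\nu(G\kappa G'^T)$ equals $\zon_\lambda(1_r)\zon_\lambda(\kappa^2)$ if $\nu=2\lambda$ and vanishes otherwise. Finally $\zon_\lambda(1_r)/(r)_{2\lambda}^{1/2}=\gamma_\lambda(r)$, and the bounds follow from (\ref{z3}).
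\end{proof}

We next compute the contribution of one term of (\ref{series}) to the correlations. Let $\nu$ have Frobenius coordinates $(\alpha_1,\dots,\alpha_d\,|\,\beta_1,\dots,\beta_d)$, and put $p_i=r+\alpha_i$, $h_i=r-1-\beta_i$. Replacing each $\psi_{h_i}$ by $\psi_{p_i}$ in $\Psi_0$ gives $(-1)^{\sum\beta_i}\Psi_\nu$. Write
\[
j_{[m]}^\pm(\zeta)=\tfrac12e^{\pm(m/r-1)t}\psi_m(\xi/4r).
\]
Let $K_r$ be defined like $K^{\rm hard}$, with $r^{-1}\sum_{m<r}$ and $r^{-1}\sum_{m\ge r}$ in place of the two integrals.

The transition density of the eigenvalues under (\ref{ou}) is a constant times
\[
\frac{\Psi_0(y')}{\Psi_0(y)}\det\Bigl[\sum_me^{-2m\tau}\psi_m(y_i)\psi_m(y_j')\Bigr];
\]
see \cite[Section 2]{FNH}. Start it from the signed density obtained from $\Psi_0^2$ by replacing $\psi_{h_i}$ by $\psi_{h_i}+\epsilon_i\psi_{p_i}$ in one of the two factors. The two families of functions remain biorthogonal. By the Eynard--Mehta theorem \cite{EM}, the scaled correlations are determinants with kernel
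\[
K_r(\zeta,\zeta')+r^{-1}\sum_i\epsilon_i\,j^-_{[p_i]}(\zeta)\,j^+_{[h_i]}(\zeta').
\]

We need the coefficient of $\epsilon_1\cdots\epsilon_d$. Introduce anticommuting variables $\bar\chi_i,\chi_i$, $1\le i\le k$, and let $[\,\cdot\,]$ denote the coefficient of $\bar\chi_1\chi_1\cdots\bar\chi_k\chi_k$, so that $\det A=[e^{\bar\chi A\chi}]$. Put
\[
\mathsf a_p=\sum_i\bar\chi_i\,j^-_{[p]}(\zeta_i),\qquad \mathsf b_h=\sum_i\chi_i\,j^+_{[h]}(\zeta_i).
\]
After integration against a test function, we obtain
\begin{equation}\label{ff}
\rho_{(k)}=\sum_\nu c_\nu(-1)^{\sum\beta_i}r^{-d}\bigl[e^{\bar\chi K_r\chi}\,\mathsf a_{p_1}\cdots\mathsf a_{p_d}\mathsf b_{h_d}\cdots\mathsf b_{h_1}\bigr].
\end{equation}
Only $d\le k$ contributes.

All parts of $\nu$ are even exactly when the following hold: $p_i\equiv r-i\pmod 2$ for each $i$; $h_{2j}=h_{2j-1}+1$ for $j\le\lfloor d/2\rfloor$; and $h_d=r-1$ if $d$ is odd. Together with its share of the sign, a pair $h,h+1$ contributes the factor
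\begin{equation}\label{pair}
-\mathsf b_{h+1}\mathsf b_h=\mathsf b_h(\mathsf b_{h+1}-\mathsf b_h).
\end{equation}

\subsection{The thermodynamic limit}

\subsubsection*{Asymptotics of $c_\nu$}

Fix $d$ and put $\ell=\lfloor d/2\rfloor$. Let $\nu=2\lambda$ with $p_i/r\to u_i>1$ and $h_{2j}/r\to v_j\in(0,1)$. We claim that
\begin{equation}\label{clim}
c_\nu\to\prod_{i=1}^dw(u_i)^{-1/2}\prod_{j=1}^\ell w(v_j).
\end{equation}
The diagram of $\lambda$ is the union of $d$ rows with $\lambda_i\sim(u_i-1)r/2$ and $\ell$ columns with $\lambda_j'\sim(1-v_j)r$. Directly from the product, both $\gamma_\lambda(r)$ and $\gamma_\lambda(s)$ tend to $\prod u_i^{-1/4}\prod v_j^{1/2}$. For the remaining factor we use (\ref{z3}) with $A=1-M$.

The $j$th long column gives $\det(1-M^{1/2}QM^{1/2})$, where $Q$ is a uniformly random real projection of rank $\lambda_j'$. The entries of $Q-(1-v_j)$ tend to $0$ uniformly in $L^2$. As $M$ is diagonal with bounded trace, both the trace and the Hilbert--Schmidt norm of $M^{1/2}(Q-(1-v_j))M^{1/2}$ tend to $0$ in $L^2$. The regularized determinant $e^{\Tr A}\det(1-A)$ is locally Lipschitz in that norm. So this column tends in probability to $F(v_j-1)$.

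There are $O(r)$ other columns, each of length at most $d$. Construct the first $d$ rows of $O$ by Gram--Schmidt from independent standard Gaussian vectors $g_i$. The leading $d\times d$ block of $sOMO^T$ is then $(g_i^TMg_j)+o(1)$ in probability. Hence the product over these columns is
\[
\exp\Bigl(-\tfrac12\sum_i(u_i-1)g_i^TMg_i+o(1)\Bigr),
\]
and its mean tends to $\prod F(u_i-1)^{-1/2}$. All the minors lie in $[0,1]$, so (\ref{clim}) follows.

\subsubsection*{Asymptotics of the Laguerre functions}

Let $\xi$ range over a compact subset of $(0,\infty)$. We use the series
\[
\psi_m(y)=e^{-y/2}y^{a/2}\Bigl(\frac{(m+a)!}{m!}\Bigr)^{1/2}\sum_{q\ge0}\frac{m(m-1)\cdots(m-q+1)}{q!\,(q+a)!}(-y)^q .
\]
It gives the following, also after any number of differentiations in $\xi$. For all $m$,
\[
\psi_m(\xi/4r)=O\bigl(e^{C\sqrt{m/r}}\bigr),
\]
and for $m<r$,
\[
r\bigl(j^+_{[m+1]}-j^+_{[m]}\bigr)=O\bigl(\sqrt{r/(m+1)}\bigr).
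\]
If $m/r\to u>0$, then $j^\pm_{[m]}\to j_u^\pm$ and $r(j^+_{[m+1]}-j^+_{[m]})\to\partial_uj_u^+$. It follows that $K_r\to K^{\rm hard}$, with bounded derivatives, for fixed $t,t'$.

To control large $p_i$, integrate (\ref{ff}) against a smooth function with compact support in $(0,\infty)^k$. The function $\psi_p(\xi/4r)$ is an eigenfunction of the symmetric operator
\[
-4\partial_\xi\xi\partial_\xi+a^2/\xi+\xi/(16r^2)
\]
with eigenvalue $(p+\frac{a+1}2)/r$. It is bounded uniformly in $p$ \cite[Theorem 7.6.4]{Sz}. In each term the $d$ functions $j^-_{[p_i]}$ occur in different variables, so we may move this operator twice onto the other factors in each of those variables. With (\ref{pair}), the term $\nu$ is then bounded by
\begin{equation}\label{dom}
C\prod_{i=1}^d\frac1r\Bigl(\frac r{p_i}\Bigr)^2\prod_{j=1}^\ell\frac1r\Bigl(\frac r{h_{2j}}\Bigr)^{1/2},
\end{equation}
uniformly in $\kappa$. This bound is summable. In particular (\ref{ff}) extends by continuity to all $\kappa_k\in[0,1]$.

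\subsubsection*{Summation of the series}

By (\ref{clim}) and (\ref{dom}), the sums in (\ref{ff}) converge as Riemann sums. Each $p_i$ has a prescribed parity, which gives a factor $\frac12$. Put
\[
\mathsf a(u)=\frac1{2\sqrt{w(u)}}\sum_i\bar\chi_i\,j_u^-(\zeta_i),\qquad \mathsf b(v)=\sum_i\chi_i\,j_v^+(\zeta_i),
\]
\[
\mathcal A=\int_1^\infty\mathsf a(u)\,du,\qquad
\mathcal I=\iint_{u>u'>1}\mathsf a(u)\mathsf a(u')\,du\,du',\qquad
\mathcal D=\int_0^1w(v)\mathsf b(v)\mathsf b'(v)\,dv .
\]
The pairs (\ref{pair}) give $\mathcal D^\ell/\ell!$. The $p_i$ give the integral of $\mathsf a(u_1)\cdots\mathsf a(u_d)$ over $u_1>\dots>u_d>1$. This equals $\mathcal I^\ell/\ell!$ for even $d$ and $\mathcal A\mathcal I^\ell/\ell!$ for odd $d$. (This is de Bruijn's formula \cite{dB}, and it is checked by differentiating in the lower limit.) The limit of (\ref{ff}) is therefore
\[
\Bigl[e^{\bar\chi K^{\rm hard}\chi}\bigl(1+\mathcal A\,\mathsf b(1)\bigr)\sum_\ell\frac{(\mathcal I\mathcal D)^\ell}{\ell!^2}\Bigr]
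=\bigl[\exp\bigl(\bar\chi K^{\rm hard}\chi+\mathcal A\,\mathsf b(1)+\mathcal I+\mathcal D\bigr)\bigr].
\]
The two sides agree because only terms with equally many $\bar\chi$ and $\chi$ count. The exponent is $\bar\chi S_F\chi+\frac12\bar\chi I_F\bar\chi+\frac12\chi D_F\chi$, so the limit is (\ref{pf}). If $\kappa=0$, only $\nu=\emptyset$ contributes and the limit is $\det[K^{\rm hard}]$.

On compact sets Hadamard's inequality bounds the limiting $\rho_{(k)}$ by $C^kk^{k/2}$. The moment problem is thus determinate, and convergence of the correlations implies convergence in distribution. This proves Proposition \ref{gauss}.

\section{Matrices with independent entries}

In this section we prove (i) and (ii) at $t=0$. We may assume $|X_{jk}|\le CN^{1/8}$. Indeed, truncate the entries at $N^{1/8}$, and then centre and normalize them. With probability tending to one each entry changes by $O(N^{-10})$, and so does each $\sigma_{jk}$. Changes of this size affect neither the limit nor the estimates below.

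We regard the rows as vectors $x_1,\dots,x_n\in\mathbb C^N$ and put $\Sigma_l={\rm diag}(\sigma_{lk})_k$. We write $\|\cdot\|_2$ for the Hilbert--Schmidt norm and $\E[\,\cdot\,;\cG]$ for an expectation restricted to an event $\cG$. For a row $x$ and a deterministic matrix $A$,
\begin{equation}\label{quad}
\E|x^*Ax-\Tr A|^q\le C_q\|A\|_2^q,\qquad \Var(x^TAx)\le C\|A\|_2^2 .
\end{equation}
The first bound is \cite[Lemma B.26]{BS}, and the second follows by expanding the square.

\subsection{Reduction to a small Gaussian matrix}

We expose the rows one at a time, as in Girko's method of perpendiculars (see \cite{NV}). At \emph{stage} $s$, a total of $N-s$ rows have been exposed, and they and their labels generate the $\sigma$-field $\cF_s$. The set $R_s$ of remaining labels has $r=s-a$ elements.

Define $N\times s$ isometries $\Omega_s$ as follows, starting from $\Omega_N=1$. If $x=x_l$ is the next row, put $z=\Omega_s^*x$ and $\hat z=z/|z|$ (any unit vector if $z=0$). Then let $\Omega_{s-1}=\Omega_sV$, where $V$ is an isometry from $\mathbb C^{s-1}$ onto $\hat z^\perp$. Put $P_s=\Omega_s\Omega_s^*$. Given $\cF_s$ and $l$,
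\[
\E zz^*=1,\qquad \E zz^T=K_l:=\Omega_s^*\Sigma_l\bar\Omega_s .
\]
We often drop the index $s$ and use a prime for stage $s-1$. In all estimates $s$ is at least a large constant.

Call a step \emph{good} if $\bigl||z|^2-s\bigr|\le s^{3/4}$. Let $\cG_s^0$ be the event that all steps leading to stage $s$ are good. On this event the exposed rows are linearly independent, and $P_s$ projects onto their orthogonal complement. Let $y_j$ be their dual vectors: these lie in their span and satisfy $x_i^*y_j=\delta_{ij}$.

\begin{lemma}\label{expo}
Fix any order of the rows.
\begin{enumerate}
\item[(a)] For each $k$ and $q$, with probability at least $1-C_qs^{-q}$ the event $\cG_s^0$ holds and $|N(P_s)_{kk}/s-1|\le s^{-1/5}$.
\item[(b)] If $s<s_1$ and $A\ge0$ is $\cF_{s_1}$-measurable, then $\E[\Tr AP_s;\cG_s^0\,|\,\cF_{s_1}]\le C(s/s_1)\Tr AP_{s_1}$.
\item[(c)] At stage $s$, $\E[|y_j|^8;\cG_s^0]\le Cs^{-4}$ for every exposed row $j$.
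\end{enumerate}
\end{lemma}

\begin{proof}
(a) By (\ref{quad}), the step at stage $s$ fails to be good with probability $O(s^{-q})$ for every $q$. Also $P_{kk}'=P_{kk}(1-\varrho_s/|z|^2)$, where $\varrho_s=|(Px)_k|^2/P_{kk}$ has conditional mean $1$ and bounded moments. (Put $\varrho_s=1$ if $P_{kk}=0$.) Outside an event of probability $O(s^{-q})$, every step at a stage $i>s$ is good and has $\varrho_i\le i^{1/4}$. Then
\[
\log(P_s)_{kk}=-\sum_{i>s}\frac{\varrho_i}i\bigl(1+O(i^{-1/4})\bigr).
\]
By the inequalities of Burkholder and Minkowski, $\sum(\varrho_i-1)/i$ and $\sum\varrho_ii^{-5/4}$ are $O(s^{-1/4})$ in every $L^q$. Markov's inequality gives (a).

(b) We have $\Tr AP'=\Tr AP-x^*PAPx/|z|^2$. The numerator has mean $\Tr AP$ and $L^2$ norm $O(\Tr AP)$. So a step, restricted to being good, multiplies the mean by at most $1-1/s+Cs^{-5/4}$.

(c) The new dual vectors are $y_l=Px/|z|^2$ and $y_j'=y_j-(x^*y_j)y_l$. Since $y_l\perp y_j$,
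\begin{equation}\label{dual}
|y_l|^2=|z|^{-2},\qquad |y_j'|^2=|y_j|^2+|x^*y_j|^2/|z|^2 .
\end{equation}
So a step, restricted to being good, multiplies the mean of $|y_j|^8$ by at most $1+4/s+Cs^{-5/4}$. A row exposed at stage $i$ starts with $|y_j|^8\le Ci^{-4}$, and (c) follows.
\end{proof}

Let $\cG_s\in\cF_s$ be the part of $\cG_s^0$ on which $|N(P_i)_{kk}/i-1|\le N^{-1/10}$ for all $k$ and all $i\ge\max(s,\sqrt N)$. By (a), and because the $P_s$ decrease,
\begin{equation}\label{G}
\Prob(\cG_s^c)\le C/s,\qquad \max_k(P_s)_{kk}\le2\pi_s\ \text{ on }\cG_s,\qquad \pi_s:=\max(s,\sqrt N)/N .
\end{equation}
From now on the order of the rows is uniformly random and independent of $X$. Let $Z^{(s)}$ be an $r\times s$ matrix whose rows, given $\cF_s$, are independent centred Gaussian vectors with covariance $1$ and pseudo-covariances $K_l$, $l\in R_s$.

\begin{prop}\label{red}
The variable $1/\xi_1$ is bounded in probability as $N\to\infty$. For every continuous function $f$ on $[0,\infty]^{\mathbb N}$,
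\[
\lim_{s\to\infty}\limsup_{N\to\infty}\bigl|\E f(\Lambda(X))-\E f(\Lambda(Z^{(s)}))\bigr|=0 .
\]
\end{prop}

\begin{proof}
Let $Y$ be the $r\times s$ matrix with rows $\Omega_s^*x_l$, $l\in R_s$. Fix $s$. On $\cG_s$ we have $\sum_kP_{kk}^{3/2}\to0$. By Lyapunov's theorem, the L\'evy--Prokhorov distance between the conditional laws of $Y$ and $Z^{(s)}$ then tends to $0$ uniformly.

The possible conditional laws of $Z^{(s)}$ lie in a compact family. Under each of them the rank is $r$ almost surely, because $v^*z$ is a Gaussian variable of variance one for every unit vector $v$. Hence, on $\cG_s$, $1/|z|$ is bounded in probability in each of the last $r$ steps. By (\ref{dual}), Lemma \ref{expo}(c) and (\ref{G}), $X$ has rank $n$ with probability tending to one, and its dual vectors have $n^{-1}\sum_j|y_j|^4$ bounded in probability.

The non-zero eigenvalues of $H=n^{-1}\sum_jy_jy_j^*$ are the numbers $4/\xi_i$, which gives the first claim. For the second we follow \cite{TV}. The $y_l$ with $l\in R_s$ are dual to the vectors $P_sx_l$. Thus $H_s=r^{-1}\sum_{l\in R_s}y_ly_l^*$ has eigenvalue sequence $4\Lambda(Y)$. Since $R_s$ is a uniform sample independent of $X$,
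\[
\E\bigl[\|H-H_s\|_2^2\,\big|\,X\bigr]\le\frac1{rn}\sum_j|y_j|^4 .
\]
Weyl's inequality completes the proof.
\end{proof}

The first claim applies to $Z_\kappa(\tau)$, which satisfies (\ref{hyp}). So the convergence in Proposition \ref{gauss} also holds in the sense of Section 2.

\subsubsection*{The effect of one step}

It remains to find the matrices $K_l$. For a diagonal $\Sigma$ with $\|\Sigma\|\le1$, put
\[
K=\Omega^*\Sigma\bar\Omega,\qquad M=1-KK^*\ge0,\qquad T=\Tr M,\qquad h=T/s .
\]
The matrix $K$ is symmetric and $K'=V^*K\bar V$. Put
\[
A=\hat z^*M\hat z,\qquad \omega=\hat z^*K\bar{\hat z},\qquad B=1-|\omega|^2,\qquad u=V^*K\bar{\hat z}.
\]
Using $VV^*=1-\hat z\hat z^*$ and $|K\bar{\hat z}|^2=1-A$, we get the exact relations
\begin{equation}\label{step}
M'=V^*MV+uu^*,\qquad |u|^2=B-A,\qquad T'-T=B-2A .
\end{equation}

\begin{lemma}\label{one}
Put $g=s^{-1}\Tr KK_l^*$, $\varphi=1-|g|^2$ and $\varepsilon=s^{-1/4}$. On $\cG_s$, given $\cF_s$ and $l$, and up to additive errors $O(s^{-3})$,
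\begin{align*}
\E A&=h+O(\varepsilon h),&\E(A-h)^2&=O(\varepsilon^2h),\\
\E B&=\varphi+O(\varepsilon\varphi),&\E(B-\varphi)^2+\E|\omega-g|^2&=O(\varepsilon^2\varphi).
\end{align*}
\end{lemma}

\begin{proof}
Write $\langle v,v'\rangle=\re v^*v'$. For real-linear maps $L_1,L_2$ with $\|L_2\|\le2$,
\begin{equation}\label{var}
\Var\langle L_1z,L_2z\rangle\le Cs^{1/2}\,\E|L_1z|^2 .
\end{equation}
To see this, write $z$ as the sum of the independent vectors $z_k=X_{lk}\Omega^*e_k$. By (\ref{G}) and the truncation, $|z_k|^2\le Cs^{1/2}$, which bounds the terms $k=k'$. The terms $k\ne k'$ contribute at most $C\E|L_1z|^2$, because the real covariance of $z$ is at most $1$.

Multiplying $K$ by a phase, we may assume $g\ge0$, so that $1-g\le\varphi$. The map $z\mapsto z-K\bar z$ is real symmetric with spectrum in $[0,2]$. Let $L$ be its square root. The three forms
\[
z^*Mz,\qquad |z|^2-\re z^*K\bar z=|Lz|^2,\qquad {\rm Im}\,z^*K\bar z=-\langle Lz,L(iz)\rangle
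\]
have means $sh$, $s(1-g)$ and $0$. By (\ref{var}) their variances are $O(s^2\varepsilon^2h)$, $O(s^2\varepsilon^2\varphi)$ and $O(s^2\varepsilon^2\varphi)$.

On a good step $|z|^2=s(1+O(\varepsilon))$, and the other steps contribute $O(s^{-3})$. This gives the claims for $A$, as well as $\E\re(\omega-g)=O(\varepsilon\varphi)$ and $\E|\omega-g|^2=O(\varepsilon^2\varphi)$. The claims for $B$ follow from $B-\varphi=-2g\re(\omega-g)-|\omega-g|^2$ and $|B-\varphi|\le2|\omega-g|$.
\end{proof}

\subsection{Bounded $\cE_N$}

Here we take $\Sigma=1$, so that $K=\Omega^*\bar\Omega$ and $M=\Omega^*(1-\bar P)\Omega$. The eigenvalues of $M$ are the squared sines of the angles between the range of $P$ and its conjugate. With $\Delta=P-\bar P$ we have $\Delta^2=P(1-\bar P)P+(1-P)\bar P(1-P)$, and so
\begin{equation}\label{DM}
\Tr\Delta^{2q}=2\Tr M^q .
\end{equation}
We will show that $\Tr M^q$ is close to $\mathfrak m_q$. In this subsection $o(1)$, and $o_P(1)$ for convergence in probability, refer to letting first $N$ and then the final stage tend to infinity.

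\subsubsection*{Asymptotics of $M$ without exceptional rows and columns}

Put $d_{jk}=1-\sigma_{jk}$, $\theta_j=N^{-1}\sum_k\re d_{jk}$ and $\theta=\sum_j\theta_j$. The next lemma does not need the phases to be chosen optimally.

\begin{lemma}\label{lightlem}
Suppose that $\theta\le C_0$ and that, for a constant $\eta\le1$ and all large $N$,
\[
\sum_j\Bigl|\frac1N\sum_kd_{jk}\Bigr|^2+\sum_k\Bigl|\frac1n\sum_jd_{jk}\Bigr|^2\le\eta^2 .
\]
Then at the final stage $s_0$, for $0<\delta<1$,
\[
\Prob\bigl(|T-2\theta|+\Tr M^2>\delta\bigr)\le C\eta/\delta+o(1),
\]
where $C$ depends only on $C_0$, $a$ and the moment bounds.
\end{lemma}

\begin{proof}
Stop the process at the first stage at which $\cG_s$ fails or $T>2C_0+1$. All sums below run over the stages $s>s_0$ before stopping, and all one-step quantities are set to zero after stopping.

Let $d_l=(d_{lk})_k$, and let $d^{(s)}=\E[d_l|\cF_s]$ be its average over $R_s$. Since $|d_{jk}|^2\le2\re d_{jk}$ and $R_s$ is a uniform sample,
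\[
\E\theta_l\le C/N,\qquad \E|d_l|^2\le C,\qquad \E|d^{(s)}|^2\le\eta^2+C/s .
\]
Consequently
\begin{equation}\label{star}
\E\sum_ss^{-1}\pi_s^{1/2}|d^{(s)}|\le C\eta+o(1).
\end{equation}

\emph{The trace.} We have $sg=\Tr P\bar P\bar\Sigma_l$ and $P\bar P=P-P\Delta$. Hence
\[
1-g=h+\alpha-\beta,\qquad \alpha=\frac1s\sum_kP_{kk}\bar d_{lk},\qquad \beta=\frac1s\sum_k(P\Delta)_{kk}\bar d_{lk}.
\]
From $|(P\Delta)_{kk}|^2\le P_{kk}(\Delta^2)_{kk}$ and $\Tr\Delta^2=2T$ we get
\[
|\beta|\le Cs^{-1}\pi_s^{1/2}|d_l|,\qquad |\E[\beta|\cF_s]|\le Cs^{-1}\pi_s^{1/2}|d^{(s)}| .
\]
For $\alpha$, the definition of $\cG_s$ gives
\begin{align*}
\re\alpha&=\theta_l\bigl(1+O(N^{-1/10})\bigr),&|\alpha|&\le\Bigl|\frac1N\sum_kd_{lk}\Bigr|+N^{-3/5}|d_l|&&(s\ge\sqrt N),\\
0\le\re\alpha&\le2\sqrt N\theta_l/s,&|\alpha|^2&\le2\pi_s|d_l|^2/s&&(s<\sqrt N).
\end{align*}
It follows that
\begin{equation}\label{sq}
\E\sum_s|1-g|^2\le C\eta^2+o(1),\qquad \E\varphi\le2\E\re(1-g)\le C/s\quad\text{at each stage}.
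\end{equation}

By (\ref{step}) and Lemma \ref{one}, given $\cF_s$ and $l$ the increment $T'-T$ has mean
\[
2\re\alpha-2\re\beta-|1-g|^2+O\bigl(\varepsilon(\varphi+h)+s^{-3}\bigr)
\]
and variance $O(\varepsilon^2(\varphi+h)+s^{-3})$. By (\ref{sq}), the error terms and the variances have total expectation $o(1)$. So does $\sum|\beta|^2$. Apply Doob's inequality to the centred increments of $T$ and to $\beta-\E[\beta|\cF_s]$, and use (\ref{star}) and (\ref{sq}). Since $T=0$ at stage $N$, this gives
\[
\E\max_s\Bigl|T-2\sum_{l\notin R_s}\theta_l\Bigr|\le C\eta+o(1),
\]
where the maximum includes the stopping stage. In particular the process is stopped with probability at most $C\eta+o(1)$. As $\sum_{l\in R_{s_0}}\theta_l$ has mean $o(1)$, the claim for $T$ follows.

\emph{The square.} By (\ref{step}),
\[
\Tr M'^2-\Tr M^2=-2\hat z^*M^2\hat z+2|M^{1/2}Vu|^2+A^2+|u|^4 .
\]
With $f=K\bar z-z$ we have $Vu=f/|z|+(1-\omega)\hat z$, and so
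\[
|M^{1/2}Vu|^2\le(1+\varepsilon)f^*Mf/|z|^2+2\varepsilon^{-1}A|1-\omega|^2 .
\]
Given $\cF_s$ and $l$,
\[
\E ff^*=M+K(K-K_l)^*+(K-K_l)K^*,\qquad K-K_l=\Omega^*{\rm diag}(d_l)\bar\Omega .
\]
Averaging over $l$ gives $\E[f^*Mf|\cF_s]\le\Tr M^2+C\pi_s^{1/2}|d^{(s)}|$. On the other hand $\E z^*M^2z=\Tr M^2$. The two terms $2\Tr M^2/s$ therefore cancel, up to $O(\varepsilon/s)$.

For the other terms use Lemma \ref{one}, together with $|u|^2\le B$, $\varphi\le2|1-g|$ and $A|1-\omega|^2\le2|\omega-g|^2+2A|1-g|^2$. We find
\[
\E[\Tr M'^2-\Tr M^2\,|\,\cF_s]\le C\Bigl(s^{-1}\pi_s^{1/2}|d^{(s)}|+\varepsilon/s+\E\bigl[\varepsilon\varphi+|1-g|^2\,\big|\,\cF_s\bigr]\Bigr).
\]
By (\ref{star}) and (\ref{sq}), the stopped value of $\Tr M^2$ has mean at most $C\eta+o(1)$.
\end{proof}

\subsubsection*{Asymptotics of $M$ when a row or column is restored}

Let $Y$ be obtained from $X$ by deleting $O(1)$ columns and $s+O(1)$ rows, chosen independently of the entries, so that $Y$ has $s$ more columns than rows. Define $P$, $\Delta$, $M$ and $T$ from the orthogonal complement of its rows.

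\begin{lemma}\label{heavy}
Let $Y'$ be $Y$ with the deleted row $j$, or the deleted column $k$, restored. Put $\sigma=\sigma_{j\bullet}$ or $\sigma=\sigma_{\bullet k}$ respectively. For fixed $L$ and $q\ge1$, on the event $T(Y)\le L$,
\[
\Tr M(Y')^q=\Tr M(Y)^q+(1-\sigma^2)^q+o_P(1).
\]
\end{lemma}

\begin{proof}
We show that $P(Y')=P\pm vv^*$ for a unit vector $v$ with
\begin{equation}\label{v}
v^Tv=\sigma+o_P(1),\qquad |\Delta v|=o_P(1).
\end{equation}
For a column, $P$ is first extended by zero. This suffices. Indeed $\Delta$ changes by $\pm(vv^*-\bar vv^T)$, a matrix with eigenvalues $\pm(1-|v^Tv|^2)^{1/2}$ whose product with $\Delta$ is $o_P(1)$, and (\ref{DM}) applies.

\emph{A row $x$.} Here $v=Px/|Px|$. By (\ref{quad}), $|Px|^2=s+O_P(\sqrt s)$. Given $Y$, $\E|\Delta Px|^2\le2T$, which proves the second part of (\ref{v}). Next, $x^T\bar PPx$ has variance $O(s)$ and mean
\[
\Tr\bar PP\Sigma_j=\sum_kP_{kk}\sigma_{jk}+O(\sqrt{sT}).
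\]
Since $\sum_kP_{kk}=s$, Lemma \ref{expo}(a) gives $\sum_k|P_{kk}/s-1/N|=o_P(1)$. This proves the first part of (\ref{v}). The estimates are uniform in the row and in the deleted sets.

\emph{A column $(c_j)$.} Let $y_j$ be the dual vectors of the rows of $Y$. Put $b=\sum_j\bar c_jy_j$ and $\Gamma=\sum_jy_jy_j^*$. The vector $(-b,1)$ is orthogonal to the extended rows and to the range of $P$, so $v$ is its normalization.

We have $y_j=Qx_j/|Qx_j|^2$, where $Q$ is the projection belonging to $Y$ without row $j$. By (\ref{step}), that matrix has $T\le L+2$. The row case therefore gives
\[
s|y_j|^2=1+o_P(1),\qquad s\,y_j^Ty_j=\sigma_{j\bullet}+o_P(1),
\]
uniformly in $j$. Deleting two rows $i\ne j$ shows in the same way that the Gram matrix of $y_i,y_j$ is the inverse of a matrix $s+O_P(\sqrt s)$. Hence $s\,y_i^*y_j=o_P(1)$, uniformly in $i\neq j$.

Lemma \ref{expo}(c) supplies the uniform integrability needed to average these estimates over $i$ and $j$. Since also $n^{-1}\sum_j(1-\sigma_{j\bullet})\to0$, we obtain
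\[
\frac1n\sum_j\Bigl(\bigl|s|y_j|^2-1\bigr|+|s\,y_j^Ty_j-1|\Bigr)=o_P(1),\qquad \frac sn\|\Gamma\|_2=o_P(1).
\]
By (\ref{quad}), given $Y$ both $|b|^2$ and $b^Tb$ have variance $O(\|\Gamma\|_2^2)$. Their means are $\sum|y_j|^2$ and $\sum\bar\sigma_{jk}\,y_j^Ty_j$. Also $\E|\Delta b|^2\le2T\|\Gamma\|_2$. Thus
\[
\frac sn|b|^2=1+o_P(1),\qquad \frac sn\,b^Tb=\sigma_{\bullet k}+o_P(1),\qquad \frac sn|\Delta b|^2=o_P(1),
\]
and (\ref{v}) follows because $n/s\to\infty$.
\end{proof}

\subsubsection*{Proof of (i) at $t=0$}

Assume (\ref{sub}) and fix a large $m$. With probability tending to one, $R_s$ avoids the first $m$ rows, and it is then uniform among the others. Delete the first $m$ rows and columns. By (\ref{light}) and (\ref{tail}), Lemma \ref{lightlem} applies to the remaining matrix with $\eta^2=C/m$ and $\theta\to\cE-\sum_{i\le m}(\delta_i+\delta_i')$.

Now restore the $m$ columns and the $m$ rows by Lemma \ref{heavy}, and then let $m\to\infty$. In view of (\ref{tmu}), we obtain for $X$ itself at stage $s$
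\begin{equation}\label{mom}
\Tr M^q=\mathfrak m_q+o_P(1),\qquad q\ge1 .
\end{equation}

For fixed $s$ and $l\in R_s$, on $\cG_s$ we have $\|K_l-K\|_2^2\le2\pi_s|d_l|^2$, which tends to $0$ in probability. So in Proposition \ref{red} we may give every row of $Z^{(s)}$ the pseudo-covariance $K$. By the Takagi factorization, $K=W\kappa W^T$ with $W$ unitary and $\kappa$ diagonal and non-negative. Given $\cF_s$, the singular values are then distributed as those of $Z_\kappa$, and $1-\kappa^2$ has the same spectrum as $M$.

Proposition \ref{gauss} holds for every sequence of $\kappa$ with the stated moments. Hence, for continuous $f$, $\E f(\Lambda(Z_\kappa))$ is uniformly close to its limit once $s$ is large and finitely many $\Tr M^q$ are close to $\mathfrak m_q$. Together with (\ref{mom}) and Proposition \ref{red}, this proves (i) at $t=0$.

\subsection{Divergent $\cE_N$}

Here we show that the $K_l$ tend to zero. Let $T_i$, $h_i$, $A_i$, $B_i$, $g_{il}$ and $\varphi_{il}$ be the quantities of Lemma \ref{one} for $\Sigma=\Sigma_i$. From now on $T$ and $h=T/s$ denote the averages of $T_i$ and $h_i$ over $i\in R_s$. Let $\Phi_l$ be the average of $\varphi_{il}$ over $i\in R_s$, and let $\Phi$ be the average of $\Phi_l$ over $l\in R_s$.

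By the Cauchy--Schwarz inequality $|g_{il}|^2\le(1-h_i)(1-h_l)$. Therefore
\[
\Theta_l:=\Phi_l-h-h_l+hh_l\in[0,1].
\]

\subsubsection*{A recursion for $1/T$}

By (\ref{step}),
\[
T'-T=\frac{T-T_l}{r-1}+\frac1{r-1}\sum_{i\in R_s,\,i\ne l}(B_i-2A_i),\qquad |T'-T|\le4 .
\]
Apply Lemma \ref{one}, noting that $\varphi_{ll}\le2h_l$. On $\cG_s$, given $\cF_s$ and $l$,
\begin{align*}
\E(T'-T)&=\Theta_l-hh_l+O\bigl(\varepsilon(\Theta_l+h+h_l)+s^{-3}\bigr),\\
\E(T'-T)^2&\le C\bigl(\Theta_l+h^2+\varepsilon(h+h_l)+s^{-3}\bigr).
\end{align*}
Let $U=1/(T+L)$, where $L$ is a large constant. Then
\[
U'\le U-U^2(T'-T)+2U^3(T'-T)^2 .
\]
After taking the mean, the terms containing $\Theta_l$ sum to at most $-\frac12U^2\Theta_l$. Now average over $l$, and use $Uh\le1/s$ and $U\ge1/(s+L)$. With $\Theta=\Phi-2h+h^2\ge0$ and $u_s=\E[U;\cG_s]$, we obtain
\begin{equation}\label{rec}
u_{s-1}\le(1+Cs^{-5/4})u_s+s^{-2}-\tfrac12\E[U^2\Theta;\cG_s].
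\end{equation}

\subsubsection*{The first stages}

Let $s\ge0.95N$. On $\cG_s$ we have $1-P_{kk}\le1/16$. For a diagonal matrix $D$ this gives
\[
\|PD\bar P\|_2\ge\|D\|_2-\|(1-P)D\|_2-\|D(1-\bar P)\|_2\ge\tfrac12\|D\|_2 .
\]
Also $T_i\ge s-\|P\Sigma_i\|_2^2\ge\frac14(N-\|\Sigma_i\|_2^2)$. For a suitable phase $c$ we therefore have
\[
2s(1-|g_{il}|)=T_i+T_l+\|K_i-cK_l\|_2^2\ge\tfrac12Nb_{il},\qquad b_{il}:=1-\frac1N|\Tr\Sigma_i\bar\Sigma_l|\in[0,1].
\]
Hence $\varphi_{il}\ge b_{il}/4$.

The minimum in (\ref{EN}) is unchanged if we allow $|\beta_k|\le1$. Taking $\beta_k=\bar\sigma_{ik}$ shows that $\sum_lb_{il}\ge\cE_N$ for every $i$. Let $R=R_{\lceil0.95N\rceil}$. By Chebyshev's inequality, for each $i$ we have $\sum_{l\in R}b_{il}\ge\cE_N/2$ except with probability $O(1/\cE_N)$.

So there is an event $\mathcal B$ of probability $1-O(1/\cE_N)$ on which this holds for at least $0.9n$ values of $i$. On $\mathcal B\cap\cG_s$ we then have $\Phi\ge\cE_N/(10N)$ for $s\ge0.95N$. Sum (\ref{rec}) over these stages, using $U^2h\le1/s$. This gives
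\[
\frac{\cE_N}{10N}\sum_{s\ge0.95N}\E[U^2;\mathcal B\cap\cG_s]\le C .
\]
Thus $u_s\le C\cE_N^{-1/2}$ for some $s\ge0.95N$.

\subsubsection*{Proof of (ii) at $t=0$}

Iterate (\ref{rec}) from that stage down to a fixed stage $s_1$, dropping the last term. We find
\[
\limsup_{N\to\infty}s_1u_{s_1}\le1+Cs_1^{-1/4}.
\]
Now $s_1U=(h+L/s_1)^{-1}\ge2-h-L/s_1$. With (\ref{G}), this gives
\[
\limsup_{N\to\infty}\E[1-h;\cG_{s_1}]\le Cs_1^{-1/4}
\]
at stage $s_1$.

For $s<s_1$ and $i\in R_s$, at stage $s$ we have $\|K_i\|_2^2\le\Tr P_s\Sigma_i\bar P_{s_1}\bar\Sigma_i$. Apply Lemma \ref{expo}(b), conditionally on the order. Since $R_s$ is a uniform subset of $R_{s_1}$,
\[
\limsup_{N\to\infty}\E\Bigl[\sum_{i\in R_s}\|K_i\|_2^2;\cG_s\Bigr]\le Cs^2s_1^{-1/4}.
\]
As $s_1$ is arbitrary, the left side is zero. So in Proposition \ref{red} we may replace $Z^{(s)}$ by $Z_0$, and Proposition \ref{gauss} gives (ii) at $t=0$.

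\section{Discussion}

\subsection{Distinctness of the limits}

We now prove (iii). Given $F$, let $M$ have the diagonal entries $\mu_1,\dots,\mu_{\lfloor\sqrt s\rfloor}$, with all the others equal to $2t_0/s$. Then Proposition \ref{gauss} applies, so every $F$ occurs.

At $t=0$ the density is
\begin{equation}\label{dens}
\rho_{(1)}(\xi)=K^{\rm hard}(\xi,\xi)+\tfrac14J_a(\sqrt\xi)H_F(\xi),\qquad
H_F(\xi)=\frac12\int_1^\infty\frac{J_a(\sqrt{u\xi})}{\sqrt{uF(u-1)}}\,du .
\end{equation}
The Hankel transform with kernel $\frac12J_a(\sqrt{u\xi})$ is unitary on $L^2(0,\infty)$. So for $F\not\equiv1$, $H_F$ is a non-zero element of $L^2$ which determines $F$. For $F\equiv1$ we have $H_F(\xi)=\xi^{-1/2}\int_{\sqrt\xi}^\infty J_a$, which is not in $L^2$. In case (ii) the second term of (\ref{dens}) is absent. The limits are therefore all different.

By Section \ref{par}, every subsequence has a further subsequence satisfying the hypothesis of (i) or of (ii). The last assertion of (iii) follows.

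\subsection{Connection with $\beta=1$ and $\beta=2$}

A real matrix has $\cE_N=0$, so $F\equiv1$ is the $\beta=1$ hard edge. By (\ref{tmu}), $F\equiv1$ holds only if $\cE=0$. Thus, under (\ref{hyp}), the limit is the $\beta=1$ process if and only if $\cE_N\to0$. It is the $\beta=2$ process if and only if $\cE_N\to\infty$.

For identically distributed entries with pseudo-variance $\sigma_N$ we have $\cE_N=n(1-|\sigma_N|)$. If this tends to a finite $t_0$, then $F(v)=e^{2t_0v}$. By (\ref{S})--(\ref{D}), this is the real Gaussian ensemble evolved for the scaled time $t_0$. The real and imaginary parts of an entry need not be independent. A fixed entry law satisfying (\ref{hyp}) gives the $\beta=2$ limit unless it is supported on a line.

\subsection{Realizations of the other limits}

Suppose $m$ rows have pseudo-variance zero and all other entries are real. Then $F(v)=(1+v)^m$ and $w(u)=u^{m+1}$. The same limit results from $m$ such columns, or from a mixture of the two. In the kernels the exponential decay in $u$ of the classical transition is replaced by a power law.

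For $a=0$ and $m=1$, formula (\ref{dens}) gives $\rho_{(1)}(\xi)\sim\frac18\log(1/\xi)$ as $\xi\to0$. This lies between the $\xi^{-1/2}$ singularity at $\beta=1$ and the bounded density obtained whenever $t_0>0$.

\section*{Appendix A}
\renewcommand{\theequation}{A.\arabic{equation}}
\setcounter{equation}{0}

We show that if $X$ satisfies (\ref{hyp}) and its hard edge converges, then the hard edges of the $X(t/2n)$ converge jointly, to a limit determined by the limit at $t=0$. Comparison with the matrices $Z_\kappa$ of Section 5.1, or with $Z_0$, then completes the proof of (i) and (ii) by Proposition \ref{gauss}. Continuity of this dynamics in the initial data was studied by other means in \cite{KT11}. The use of orthogonality of minors follows \cite{BCG}.

Put $d_i=(n\lambda_i)^{1/2}$. Delete $k\le n/2$ rows of $X$, and let $y_j$ be the dual vectors of the others. By Cauchy interlacing, $\lambda_{2k}\ge k/\sum_j|y_j|^2$. Lemma \ref{expo}(a),(c) then gives $\Prob(d_{2k}^2<k^{3/2})\le Ck^{-1/2}$ for large $k$. Sum this over powers of two, and use Proposition \ref{red} for small indices. It follows that $\sup_ii^{3/2}d_i^{-2}$ is bounded in probability.

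By Skorokhod's representation it is therefore enough to treat deterministic $d_i$ such that each $d_i^{-1}$ converges and
\begin{equation}\label{A1}
d_i^{-2}\le Ci^{-3/2}.
\end{equation}
We put $d_i^{-1}=0$ for $i>n$.

Label the columns $1-a,\dots,n$, and let $D$ have entries $D_{ii}=d_i$ and zeros elsewhere. By the unitary invariance of $\mathsf B$, the singular values of $e^{t/2n}\sqrt n\,X(t/2n)$ have the same joint law as those of
\[
Y=D+\mathsf B(t'),\qquad t'=n(e^{t/n}-1)\to t .
\]
We use one infinite array $\mathsf B$ for all $n$.

Let $m_{IJ}$ be the minor of $Y$ with the rows $I$ and the columns $J$ deleted, divided by $\prod_{i\le n}d_i$. Here $|J|=|I|+a$. The Cauchy--Binet formula and expansion in $D$ give
\begin{equation}\label{A2}
\frac{\det(x+YY^*)}{\prod_{i\le n}d_i^2}=\sum_{I,J}x^{|I|}|m_{IJ}|^2,\qquad
m_{IJ}=\sum_Q\pm\det\mathsf B_{Q\setminus I,\,Q^+\setminus J}\prod_{i\in Q}d_i^{-1}.
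\end{equation}
The second sum is over finite sets $Q$ of positive integers with $Q\supset I$ and $Q^+\supset J$, where $Q^+=Q\cup\{1-a,\dots,0\}$. The signs do not depend on $n$.

Distinct minors of $\mathsf B(t')$ are orthogonal, and one of size $k$ has mean square $k!\,t'^k$. By (\ref{A1}), for fixed $x>0$ the mean of (\ref{A2}) is dominated term by term by a series with sum at most
\[
\sum_mC^{m+1}m!\sum_{|Q|=m}\prod_{i\in Q}i^{-3/2}.
\]
This is finite. Indeed $\prod_i(1+yi^{-3/2})\le e^{Cy^{2/3}}$ for $y>0$, so the inner sum is at most $C^mm!^{-3/2}$.

By dominated convergence, the array $(m_{IJ})$ converges in mean square in $\ell^2$ with weights $x^{|I|}$, for every $x>0$. So the functions (\ref{A2}) converge in probability, locally uniformly in $x\in\mathbb C$. Their limit depends only on $\mathsf B(t)$ and the limits of the $d_i^{-1}$.

Finally, let $J_0=\{1-a,\dots,0\}$. Then $m_{\emptyset J_0}$ is a holomorphic polynomial in $\mathsf B$ which equals $1$ at $\mathsf B=0$, so $\E\log|m_{\emptyset J_0}|\ge0$. It is also bounded in $L^2$, and hence its logarithm is bounded in probability. The limit of (\ref{A2}) is thus almost surely non-zero at $x=0$. By Hurwitz's theorem the zeros converge in probability, simultaneously for finitely many $t$, as required.

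\end{document}
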